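# On the slowest convergence and the exponential lifetime law for non-regenerative reliability systems

Claude

*Autonomous unpublished manuscript*

**Key words:** dependent restorable elements, warm reserve, convergence rate, time to first failure, fast repair, coupling.

**Abstract.** We study $N$ restorable elements whose intensities are arbitrary Borel functions of the statuses and elapsed times of all the elements. Failure intensities lie in $[\lambda^-,\lambda^+]$ and repair intensities in $[\mu^-,\mu^+]$, where $\lambda^+\le\mu^-$. Up to factors depending only on $N$, the largest possible mixing time is
$$\frac1{\lambda^+}\left[\frac{\lambda^+}{\lambda^-}\Big(\frac{\mu^+}{\mu^-}\Big)^{2-\sqrt2}\right]^{N+O(\sqrt N)}.$$
For fixed $\lambda^+/\lambda^-$, $N\ge6$ and large $\mu^+/\mu^-$, the same exponent governs the worst error of the exponential approximation to the time to first failure. Here all elements work initially, with possibly random ages. For two elements and fixed $\lambda^+/\lambda^-$, fast repair gives the exponential law however large $\mu^+$ is. For three or more elements and unrestricted $\mu^+$, every distribution on $(0,\infty)$ is a possible limit.

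## 1. Introduction

### 1.1. Motivation

Two approximations underlie most calculations for restorable systems. The distribution of the state at a large time is replaced by the stationary one. Under fast repair, the time to first failure is replaced by an exponential variable, as in the theorems of Gnedenko and Solovyev.

The classical justification of both uses regeneration (see [8, 11]). Regeneration is still available when the failure intensities depend only on which elements are down [13]. Kovalenko [12] bounded the stationary unavailability in a non-regenerative model with general lifetimes.

Zverkina [15] allowed each intensity of a two-element system to depend on the statuses and elapsed times of both elements. This process has no regeneration points. For intensities bounded above and below, she described a coupling that gives exponential convergence. Veretennikov [14] proved polynomial recurrence under a weaker lower bound. In [16], Zverkina treats generalized intensities. She remarks there that the scheme extends to many elements with growing constants, and that coupling does not give accurate estimates.

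We ask what the bounds on the intensities really guarantee, for both approximations. We assume that no failure intensity exceeds a repair intensity.

To leading order in the number of elements, each element multiplies the worst mixing time by
$$\frac{\lambda^+}{\lambda^-}\Big(\frac{\mu^+}{\mu^-}\Big)^{2-\sqrt2}.$$
Thus even a system with constant failure intensities and almost instantaneous repair can forget its initial state very slowly. The information is kept in the differences between the ages of the elements.

The same effect limits the exponential law. Consider a parallel system of sufficiently many elements, with $\lambda^\pm$ fixed, $\mu^-\to\infty$, and $\mu^+$ a power of $\mu^-$. The law holds for every dependence if this power is below $2+1/\sqrt2$. Above that value it can fail.

Several ideas used below come from elsewhere:

- Carrying information by the moments at which services end is the idea of Anantharam and Verdú [3].
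- We compare distributions through Chernoff's integrals [6], multiplied along adaptive steps as in [9]. We combine these with the exponential potential of prediction theory [5].
- The passage from mixing to exponential hitting times follows the principle of Aldous [1]. It also uses shift-coupling [2] and the stability of the lack-of-memory property [4].

The new ingredients are the inequality of Lemma 1 and the construction in Section 4 that attains its exponent.

## 2. Independent elements: the case of a Markov chain in continuous time

There are $N\ge2$ elements, each either working (status 0) or down (status 1). We fix a nonempty increasing family of sets of elements, called *cuts*. The system is failed when its down elements form a cut. The smallest size of a cut is $r\ge2$. A main element with $N-1$ reserves is the parallel system, for which $r=N$.

Throughout, $c$ and $C$ denote positive constants that depend only on $N$ and may change from line to line.

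Let the elements be independent, with failure intensity $1$ and repair intensity $\mu=1/q\ge1$. An element with initial status $i$ is down at time $t$ with probability
$$\frac1{1+\mu}+\Big(i-\frac1{1+\mu}\Big)e^{-(1+\mu)t}.$$
This is at most $\min\{2q,2/3\}$ if $t\ge1$ or $i=0$. Hence, if $t\ge1$ or all elements work initially,
$$\mathbb P\{\text{all work at time }t\}\ge3^{-N},\qquad
\mathbb P\{\text{at least $r$ are down at some moment of }[t,t+1]\}\le\varepsilon:=Cq^{r-1}. \tag{1}$$
Indeed, at least $r$ elements are down at time $t$ with probability at most $\binom Nr(2q)^r$. The mean number of passages from $r-1$ to $r$ down elements during $[t,t+1]$ is at most $N\binom N{r-1}(2q)^{r-1}$.

## 3. Dependent elements: the semi-Markov case

### 3.1. Description by intensities

The *full state* is $X=((i_m,x_m))_{m=1}^N$. Here $i_m$ is the status of element $m$, and its *age* $x_m$ is the time since that status last changed. Ties between ages are broken by index.

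Ages grow at unit speed. A working element $m$ fails with intensity $\lambda_m(X)$, and a down element is repaired with intensity $\mu_m(X)$. Either jump resets $x_m$ to zero. Bounded Borel intensities define a strong Markov process $X_t$ (see [7]), which we construct by thinning independent Poisson processes.

### 3.2. Assumptions and notation

**Assumptions.** *For all $m$ and $X$,*
$$0<\lambda^-\le\lambda_m(X)\le\lambda^+\le\mu^-\le\mu_m(X)\le\mu^+<\infty. \tag{2}$$

Put
$$K=\frac{\lambda^+}{\lambda^-},\qquad R=\frac{\mu^+}{\mu^-},\qquad q=\frac{\lambda^+}{\mu^-},\qquad \sigma=2-\sqrt2,\qquad Q=KR^\sigma .$$
In the lemmas and proofs we choose the time unit so that $\lambda^+=1$, and we write $\mu=\mu^-$ and $M=\mu^+$.

Let $\mathcal W$ be the set of states in which all elements work. Let $\mathcal P^X_t$ be the distribution of $X_t$ given $X_0=X$. We use the distance $\|\mathcal P-\mathcal P'\|_{TV}=\sup_S|\mathcal P(S)-\mathcal P'(S)|$.

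**Remark 1.** The bounds (1) hold for every system satisfying (2). To see this, take the failures of element $m$ from a Poisson process of rate $1$. Repair the element at every point of an independent process of rate $\mu$, and obtain the remaining repair intensity from a third process. The element can then be down only when the two-state chain driven by the first two processes is down. These chains are the independent elements of Section 2. ▷

### 3.3. Ergodicity of the process $X_t$

When a repair ends, the moment of the preceding failure disappears from the state. We therefore integrate over that moment. For a Borel function $\rho(v,t)$ with values in $[\mu,M]$, put
$$g(t)=\int_0^t\rho(v,t)\exp\Big(-\int_v^t\rho(v,z)\,dz\Big)dv,\qquad 0\le t\le4. \tag{3}$$

**Lemma 1.** *Let $g$ and $\hat g$ have the form (3). Then $1/(2R)\le g,\hat g\le R$ on $[1,4]$, and for every $s\in[0,1]$*
$$I:=\int_1^4g^s\hat g^{1-s}\,dt\ge\tfrac16R^{-\sigma}.$$

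**Proof.** Let $u(t)=\int_0^t\exp(-\int_v^t\rho(v,z)\,dz)\,dv$ and $U=Mu$. Define $\hat u,\hat U$ in the same way. By Fubini's theorem, $u(t)=t-\int_0^tg$. On $[1,4]$ we have
$$u'=1-g\ \text{ a.e.},\qquad 0\le u\le1,\qquad \tfrac12\le U\le R,\qquad U/R\le g\le U .$$
This gives the pointwise bounds. By symmetry we may take $s\ge1/2$. All sets below are subsets of $[1,4]$.

*The case $s\le\sigma$.* Integrating the derivative of $\min\{u,\hat u\}$ gives
$$\int_{\{u\le\hat u\}}g+\int_{\{\hat u<u\}}\hat g\ge2 .$$
On the first set $\hat g\ge g/R$, and on the second $g\ge\hat g/R$. Hence $I\ge2R^{-s}\ge2R^{-\sigma}$.

*The case $s>\sigma$.* Put $\zeta=1-\sigma/s>0$ and $\theta=1-\sigma+\zeta(1-s)$. Then
$$(1+\theta)(1-s)\le\sigma. \tag{4}$$
Indeed, (4) is equivalent to $s(1-s)(3-s)\le\sigma$. The left side decreases on $[1/2,1]$, and equality holds at $s=\sigma$.

Let $V=\min\{\hat U,\,R^{-\zeta}U,\,R^{\theta-\zeta}\}$. Split $[1,4]$ into $E_1,E_2,E_3$ according to which of the three terms attains the minimum. On these sets $V'/M$ equals, almost everywhere, $1-\hat g$, $R^{-\zeta}(1-g)$ and $0$ respectively. Let $E_0=\{U\le R^\theta\}$, so that $E_2\subset E_0$.

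Integrating the derivatives of $V/M$ and of $\min\{U,R^\theta\}/M$ gives
$$|E_1|\le1+\int_{E_1}\hat g+\int_{E_0}g,\qquad |E_2|\le|E_0|\le1+\int_{E_0}g .$$
Since $|E_1|+|E_2|+|E_3|=3$,
$$1\le\int_{E_1}\hat g+2\int_{E_0}g+|E_3|. \tag{5}$$
Now we bound the integrand of $I$ on each set.

- On $E_1$ we have $g\ge R^{\zeta-1}\hat g$, so the integrand is at least $R^{-\sigma}\hat g$.
- On $E_0$ we have $\hat g\ge g/(2R^{1+\theta})$, so by (4) it is at least $\frac12R^{-\sigma}g$.
- On $E_3$ we have $g\ge R^{\theta-1}$ and $\hat g\ge R^{\theta-\zeta-1}$, so it is at least $R^{-\sigma}$.

Thus (5) gives $1\le6R^\sigma I$. ■

**Lemma 2.** *Assume (2). Let $t_0=4N+1$ and $\kappa=cQ^{-N-3\sqrt N}$. For all states $X,\hat X$,*
$$\|\mathcal P^X_{t_0}-\mathcal P^{\hat X}_{t_0}\|_{TV}\le1-\kappa .$$
*Consequently there is a unique stationary distribution $\mathcal P$, and $\|\mathcal P_t^X-\mathcal P\|_{TV}\le(1-\kappa)^{\lfloor t/t_0\rfloor}$.*

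**Proof.** Two independent copies both lie in $\mathcal W$ at time $1$ with probability at least $9^{-N}$. It therefore suffices to treat $X,\hat X\in\mathcal W$ and time $4N$.

Consider the following event. For each $m=1,\dots,N$, the only jumps in $[4(m-1),4m]$ are a failure of element $m$ and its repair. The repair occurs at time $4(m-1)+t_m$, where $t_m\in[1,4]$.

On this event, the state at time $4m$ is determined by the initial state and $t_1,\dots,t_m$. The state at time $4N$ is determined by $t_1,\dots,t_N$ alone.

Given the earlier stages, the sub-probability density of $t_m$ is at least $K^{-1}e^{-4N}g_m(t_m)$. Here $g_m$ has the form (3), with $\rho$ depending on $X,t_1,\dots,t_{m-1}$. Put $\pi_m=g_1(t_1)\cdots g_m(t_m)$, and define $\hat\pi_m$ from $\hat X$. The two distributions at time $4N$ then have a common part of mass at least
$$K^{-N}e^{-4N^2}\int_{[1,4]^N}\min\{\pi_N,\hat\pi_N\}.$$

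For $\eta>0$ let $\Phi(a,b)=(a^{-\eta}+b^{-\eta})^{-1/\eta}\le\min\{a,b\}$. Put $\ell=\ln(2R^2)$ and $s=a^{-\eta}/(a^{-\eta}+b^{-\eta})$. Hoeffding's lemma [10] states that $\mathbb Ee^{\eta Y}\le e^{\eta\mathbb EY+\eta^2\ell^2/8}$ when $Y$ takes values in an interval of length $\ell$. Hence, for $g,\hat g\in[1/(2R),R]$,
$$\Phi(ag,b\hat g)=\Phi(a,b)\big(sg^{-\eta}+(1-s)\hat g^{-\eta}\big)^{-1/\eta}\ge\Phi(a,b)\,g^s\hat g^{1-s}e^{-\eta\ell^2/8}.$$
Take $(a,b)=(\pi_{m-1},\hat\pi_{m-1})$. Then $s$ does not depend on $t_m$, so Lemma 1 applies to the integral over $t_m$. Integrating over $t_N,\dots,t_1$ in turn gives
$$\int\min\{\pi_N,\hat\pi_N\}\ge2^{-1/\eta}e^{-N\eta\ell^2/8}\,6^{-N}R^{-\sigma N}.$$
With $\eta=2/(\ell\sqrt N)$, the product of the first two factors is at least $e^{-0.6\ell\sqrt N}\ge cQ^{-3\sqrt N}$. This proves the first claim. The transition kernel at time $t_0$ is thus a strict contraction in total variation, and the second claim follows. ■

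## 4. Main results

The *mixing time* of a system is $\inf\{t:\sup_X\|\mathcal P_t^X-\mathcal P\|_{TV}\le1/4\}$. Let $\tau_N$ be its supremum over all systems satisfying (2) with given $\lambda^\pm,\mu^\pm$.

**Theorem 1.** *For every $N\ge2$,*
$$c\,Q^{N-5}\le\lambda^+\tau_N\le C\,Q^{N+3\sqrt N}.$$
*Every system satisfying (2) obeys $\|\mathcal P_t^X-\mathcal P\|_{TV}\le2e^{-\alpha t}$ with $\alpha=c\lambda^+Q^{-N-3\sqrt N}$. In particular, its availability factor is within $2e^{-\alpha t}$ of the stationary value.*

Let $T$ be the time of the first system failure. Define
$$\Delta_N=\sup\ \sup_{t\ge0}\big|\mathbb P\{T>t\,\mathbb ET\}-e^{-t}\big|.$$
The outer supremum is over the same systems and over all initial distributions on $\mathcal W$. The mean $\mathbb ET$ is finite, because the probability of a system failure within unit time is bounded below uniformly in the state.

**Theorem 2.** *For every family of cuts with $2\le r\le N$,*
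$$\Delta_N\le C\,q^{r-1}Q^{N+3\sqrt N}.$$
*If $N\ge6$ and $R\ge R_0(N)$, then also*
$$\Delta_N\ge c\min\{1,\ q^{r-1}R^{\sigma(N-6)}\}.$$

Since $1/\sigma=1+1/\sqrt2$, taking $r=N$ gives the threshold announced in the Introduction.

**Corollary 1.** *Consider the parallel system with $K$ fixed, $R=q^{-\beta}$ for a fixed $\beta\ge0$, and $q\to0$.*

1. *If $\beta<1+1/\sqrt2$, then $\Delta_N\to0$ for every sufficiently large $N$.*
2. *If $\beta>1+1/\sqrt2$, then $\liminf\Delta_N>0$ for every sufficiently large $N$.* ▷

**Theorem 3.**

*(a) For $N=2$ we have $\Delta_2\le CK^2q$, whatever $\mu^+$ is.*

*(b) Let $N\ge3$, and fix the cuts and $\lambda^-=\lambda^+\le\mu^-$. Let $F$ be any distribution on $(0,\infty)$. There are systems indexed by $J=1,2,\dots$, each with its own finite $\mu^+$, and initial distributions on $\mathcal W$, such that $T/J$ converges in distribution to $F$.*

In (b) the value of $q$ is arbitrary, so a diagonal choice gives the same limit with $q\to0$.

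**Proof of Theorems 1–3.** Step 1 gives all the upper bounds. Steps 2–5 give the lower bounds, and Step 6 proves Theorem 3(b).

### Step 1. From a common part to the exponential law

The upper bounds in Theorem 1 follow from Lemma 2, where we may assume $\kappa\le1/2$. The others use the next lemma.

**Lemma 3.** *Let $t_0\ge1$ be an integer and let $\vartheta\le t_0$ be a stopping time. Suppose that the distributions of $X_\vartheta$ for any two initial states are at distance at most $1-\kappa$. Then, for every initial distribution on $\mathcal W$,*
$$\sup_t\big|\mathbb P\{T>t\,\mathbb ET\}-e^{-t}\big|\le26\,t_0\varepsilon/\kappa .$$

**Proof.** We may assume $\varepsilon\le1/4$. Let $f_t(X)$ be the probability, starting from $X$, that the system is never failed during $[1,t]$. For $t<1$ put $f_t=1$.

For $t\ge1$, the intervals $[1,t]$ and $[\vartheta+1,\vartheta+t]$ differ only inside $[1,t_0+1]\cup[t,t+t_0]$. By (1) and the strong Markov property, $|f_t(X)-\mathbb E_Xf_t(X_\vartheta)|\le2t_0\varepsilon$. Therefore
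$$\operatorname{osc}f_t\le4t_0\varepsilon+(1-\kappa)\operatorname{osc}f_t .$$
Put $S(t)=\mathbb P\{T>t\}$ and $\omega=5t_0\varepsilon/\kappa$. Using (1) on $[0,1]$, we obtain $|S(t)-f_t(X)|\le\omega$ for all $t$ and $X$. The Markov property at time $s$ now gives
$$|S(s+t)-S(s)S(t)|\le\omega S(s)+\mathbb P\{s<T\le s+1\}.$$

Let $a=\mathbb ET$ and $G(t)=a^{-1}\int_t^\infty S$. Since $\mathbb P\{T\le t\}\le\varepsilon(t+1)$, we have $a\ge1/(8\varepsilon)$. Integrating the last display over $s$ yields $|G-S|\le\omega+8\varepsilon$.

Finally, $aG'+G=G-S$ and $G(0)=1$. Solving this equation gives $|G(t)-e^{-t/a}|\le\omega+8\varepsilon$. Hence $|S(t)-e^{-t/a}|\le2\omega+16\varepsilon$. ■

Lemmas 2 and 3, with $\vartheta=t_0$, give the upper bound in Theorem 2.

For Theorem 3(a), let $\vartheta$ be the minimum of $4$ and the time of the third jump after time $1$. With probability at least $c/K$, we have $X_1\in\mathcal W$ and the next two jumps are the failure and repair of element 2, both before time $3$. The following jump is a failure of element 1 after a further time $y\in(0,1)$ with density at least $e^{-2}/K$. The state is then $((1,0),(0,y))$, whatever the initial state was. So Lemma 3 applies with $\kappa=cK^{-2}$.

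### Step 2. Two rules

If $N\le5$ or $Q$ is bounded, the lower bound in Theorem 1 requires only $\tau_N\ge c$. This holds because a process started in $\mathcal W$ makes no jump before time $1/(4N)$ with probability greater than $3/4$.

In Steps 2–5, let $N\ge6$ and let $Q$ be large. The symbol $o(1)$ refers to $Q\to\infty$, uniformly in the other bounds. Put $L=\lceil\ln^2Q\rceil$, and write $a\lesssim b$ for $a\le CL^Cb$. Define
$$h=L/M,\quad h'=L^2h,\quad H=2L^2h',\quad p=HR^{1-\sigma},\quad D=2L^2p,\quad w=2L+D,\quad t_*=Q^{N-5}.$$
Then
$$\mu p=2L^5R^{-\sigma},\qquad D\le\mu D\lesssim R^{-\sigma},\qquad w\lesssim1. \tag{6}$$
We define two systems satisfying (2), called rules $\mathsf A$ and $\mathsf B$.

*Failures.* A small $\delta>0$ will be chosen in Lemma 4. The *phase* of element $m$ is a point of $\mathbb R/\mathbb Z$. It equals $x_m/\delta+m/N$ under $\mathsf A$ and $x_m/\delta$ under $\mathsf B$. Two working elements are *compatible* if their phases are at distance less than $1/(4N)$. No pair is compatible under both rules.

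A working element is *fit* if it is compatible with all older working elements, and *unfit* otherwise. Fit elements fail with intensity $1/K$, and unfit elements with intensity $1$. Fitness does not change between jumps, and a fit element stays fit until it fails. A state is *clean* if all elements work and are fit.

*Repairs.* Let $y$ be the smallest age of a working element. All down elements have intensity $M$ while the *gate* is open, and $\mu$ otherwise.

- Under $\mathsf B$, the gate is open when $y\bmod p\in[0,h)$, or when no element works.
- Under $\mathsf A$, there is a *stall* when at least two elements are down and the youngest of all the elements is down. The gate is open when there is no stall and $y\bmod Lp\in[h',h'+h)$.

Under rule $\mathsf Z\in\{\mathsf A,\mathsf B\}$, the process starts from a fixed clean state $X^{\mathsf Z}$ whose ages are distinct and exceed $L$.

The purpose of these choices is as follows, ignoring powers of $L$. A repair misses its gate with probability about $R^{-\sigma}$. Under $\mathsf A$, it imitates $\mathsf B$ with probability about $R^{-1}$. Under $\mathsf B$, it imitates $\mathsf A$ with probability only about $R^{-\sqrt2}$, because the gate of $\mathsf B$ has just cleared the waiting repairs. These three exponents balance, since
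$$(1-\sigma)\sqrt2=\sigma. \tag{7}$$
The stall is needed only for Step 5.

### Step 3. Typical trajectories

A jump is *regular* if it is a repair made while the gate is open. Every other jump is *irregular* and may carry any of three marks:

- *quick*, if it comes within time $D$ of the previous jump;
- *near*, if just before it some working element has age within $H$ of $p\mathbb Z$;
- *shock*, if it is a failure of a fit element within time $w$ of the previous jump.

For the first jump, time is counted from $0$. A quick mark has *weight* $\sigma$, a near mark has weight $1-\sigma$, and a shock has weight $0$.

**Lemma 4.** *For sufficiently small $\delta$, under either rule, the following hold on $[0,t_*]$ with probability $1-o(1)$.*

- **(G1)** *Every interval of length $L$ contains a clean moment and at most $L^2$ jumps.*
- **(G2)** *No unfit element reaches age $L/2$.*
- **(G3)** *While an element is down, the gate never stays open for time $h$ without a jump.*
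- **(G4)** *Under $\mathsf B$, no element stays down longer than $D$.*
- **(G5)** *No interval of length at most $w$ contains both $N-4$ shocks and marks of total weight at least $\sigma(N-4)$.*

**Proof.** The failures are dominated by a Poisson process of rate $N$, and the mean number of jumps is at most $2Nt_*$. Also $t_*e^{-cL}\to0$. For (G1)–(G4), it therefore suffices to bound the probability of a violation by $Ce^{-cL}$ per jump, or per block of length $L/2$.

*(G1).* The bound on the number of jumps follows from the Poisson tail. For clean moments, it suffices to show that from any state a clean state is reached within time $C$ with probability at least $c$.

First reach $\mathcal W$, using (1). Then perform rounds of two jumps, each jump taking at most unit time. The oldest unfit element fails, and it is repaired at a moment when it is compatible with all fit elements.

The fit elements are pairwise compatible. Hence the suitable moments include an interval of length $\delta/(4N)$ in each period of length $\delta$. The sub-probability density of the repair time on $[0,1]$ has mass at least $c$. Its variation as a function is bounded independently of $\delta$ and of the state. For small $\delta$, each round therefore has probability at least $c$.

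The set of fit elements never shrinks during these rounds. It grows at least once in every $N$ rounds. Otherwise all unfit elements would have been replaced by elements compatible with that set, and the oldest of them would be fit. So at most $N^2$ rounds are needed.

*(G2).* An unfit element has had failure intensity $1$ ever since its repair. The probability is thus at most $e^{-L/2}$ per repair.

*(G3).* The probability is at most $e^{-Mh}=e^{-L}$ per jump. We record a consequence of (G3):

> (∗) If an element is down and there is no stall, the next jump comes within $2p$ under $\mathsf B$, and within $2Lp\le D$ under $\mathsf A$.

*(G4).* By (∗), an element that stays down longer than $D$ sees at least $(L^2-N-1)/2$ repairs of other elements. Each repair selects a down element uniformly, so this has probability at most $Ce^{-cL^2}$.

*(G5).* Condition on the history up to a jump. We claim that the next jump carries a prescribed set of marks with probability
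$$\lesssim K^{-k}R^{-v}, \tag{8}$$
where $k\in\{0,1\}$ is the number of prescribed shocks and $v$ is the prescribed weight.

Let $\nu\le N\mu$ be the sum of the current failure intensities plus $\mu$ times the number of down elements. Until the next jump, the total intensity is at least $\nu$. Irregular jumps have intensity at most $\nu$, and shocks have intensity at most $N/K$. Near moments occupy at most $2NH$ of any interval of length $p$.

Suppose that a quick mark or a shock is prescribed. Multiply the relevant intensity bound by the length of the available time. This length is at most $D$ for a quick mark, and at most $w$ otherwise. A near mark multiplies this bound on the length by $4NH/p=4NR^{-(1-\sigma)}$. Now (8) follows from (6).

For a near mark alone, the probability is at most
$$\sum_{j\ge0}2NH\nu e^{-\nu jp}\le2N(H/p)(1+\nu p)\lesssim R^{-(1-\sigma)}.$$
This proves (8).

On (G1), a violation of (G5) is witnessed by at most $3N$ marks. They sit on jumps whose indices are $\lesssim t_*$ and differ by $\lesssim1$. There are $\lesssim t_*$ possible witnesses. By successive conditioning in (8), each has probability $\lesssim Q^{-(N-4)}$. The total is $\lesssim Q^{-1}$, which tends to $0$. ■

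### Step 4. Reading the rule from the state

Order a set of working elements by age, and call the differences of consecutive ages its *gaps*. A gap has type $b$ if its residue modulo $p$ lies in $[0,h')$. It has type $a$ if the residue lies in $[h',H)$, and type $e$ otherwise. Let $n_a,n_b,n_e$ count the gaps of each type. The set *votes for $\mathsf A$* if $n_b<\sqrt2\,n_a$, and *for $\mathsf B$* otherwise.

**Lemma 5.** *Consider a trajectory of rule $\mathsf Z$ satisfying (G1)–(G4), and a time $t\le t_*$. Suppose that exactly $d$ elements are down, all of age at most $D$. Suppose that some set of $j$ working elements, all of age at most $L$, votes against $\mathsf Z$. Then $[(t-w)^+,t]$ contains at least $j+d-1$ shocks, and marks of total weight at least*
$$\sigma\big((j-1)^++(d-1)^+\big).$$

**Proof.** *Shocks.* Take a clean moment in $[t-w,t-w+L]$, or time $0$ if $t<w$. Each of the $j+d$ elements has jumped since then, and its first such jump was a failure while fit. All these failures, except possibly the earliest, are shocks.

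*Decomposition of a gap.* Consider a gap between elements last repaired at times $s<s'$. The older element has worked throughout $[s,t]$.

Start from the repair at $s'$. Pass to the last repair of the element that was the youngest working one just before it, and repeat. This gives repair times $s=s_0<s_1<\dots<s_k=s'$. The *increment* $s_i-s_{i-1}$ is the value of $y$ just before $s_i$. Call it regular or irregular according to the repair at $s_i$.

The gap is the sum of these increments, and $k\le L^2$ by (G1). Different gaps have disjoint intervals $(s,s']$.

*Rule $\mathsf A$.* A nonempty sum of at most $L^2$ regular increments has residue in $[h',H)$. So every gap of type $b$ or $e$ contains an irregular repair. Take the last one.

If this repair is quick, assign its quick mark to the gap. Otherwise, by (∗), it ends a stall. That stall began with a failure from a state with a down element and no stall. This failure is quick by (∗), and we assign its mark instead. It occurred in $[t-2L,t-D)$, because a stall contains no clean moment and the final wait exceeded $D$. Every repair ends the current stall, so different gaps receive different marks.

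For a gap of type $b$, the last irregular repair is also near. Indeed, the age of the older element at that moment is the gap minus the later regular increments. Modulo $p$, this lies in $(-H,h')$.

The gaps thus receive weight at least $n_b+\sigma n_e$.

*Rule $\mathsf B$.* A sum of at most $L^2$ regular increments has residue in $[0,h')$. So every gap of type $a$ or $e$ contains an irregular repair. Every such repair is quick by (∗).

For a gap of type $a$, the last irregular repair is near, by the same subtraction as above. It therefore has weight $1$. If the gap contains another irregular repair, that repair adds $\sigma>1-\sigma$.

Otherwise the single irregular increment has residue $z\in[h,H)$. By (G3), the previous jump occurred less than time $z$ earlier. Just after that jump, $y\bmod p\in(0,H)$. The jump was therefore a near failure inside $(s,s')$, and it adds $1-\sigma$.

Since $2-\sigma=\sqrt2$, the gaps receive weight at least $\sqrt2\,n_a+\sigma n_e$.

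*The total.* The vote is wrong, so under either rule the weight received is at least $\max\{n_b,\sqrt2\,n_a\}+\sigma n_e$. By (7), this is at least
$$\sigma n_b+(1-\sigma)\sqrt2\,n_a+\sigma n_e=\sigma(j-1)^+ .$$
Finally, the $d$ down elements failed in $[t-D,t]$, so at least $d-1$ of these failures are quick. Their quick marks have not been used above. ■

We now combine the rules into one system. Assign each state to a rule by the first applicable test:

1. If some down element is older than $D$, choose $\mathsf A$.
2. If at least two working elements are older than $L$, choose $\mathsf A$ when the oldest two are compatible under $\mathsf A$, and $\mathsf B$ otherwise.
3. Otherwise, follow the vote of the working elements of age at most $L$.

The *combined system* uses, in each state, the intensities of the assigned rule. It satisfies (2).

On a trajectory of rule $\mathsf Z$ satisfying (G1)–(G5), every state up to time $t_*$ is assigned to $\mathsf Z$. Test 1 is correct by (G4), and test 2 by (G2). In test 3 we have $j+d\ge N-1$, so by Lemma 5 a wrong vote would contradict (G5).

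Construct the combined system and rule $\mathsf Z$ from the same Poisson processes, both starting at $X^{\mathsf Z}$. They coincide on $[0,t_*]$ with probability $1-o(1)$. Hence, for the combined system and all $t\le t_*$,
$$\|\mathcal P_t^{X^{\mathsf A}}-\mathcal P_t^{X^{\mathsf B}}\|_{TV}\ge1-o(1)>\tfrac12 .$$
Its mixing time is at least $t_*=Q^{N-5}$. This completes the proof of Theorem 1.

### Step 5. The lower bound in Theorem 2

Use the combined system with all failure intensities equal to $1$. It is admissible for every $\lambda^-$, and in its construction $K=1$ and $Q=R^\sigma$. By (6), $\mu D=o(1)$. Put
$$\varphi=Lp\,q^{r-2}=2L^6R^{-\sigma}q^{r-1},\qquad t=\min\{t_*,1/\varphi\}.$$
Then $t\to\infty$ and $\min\{1,q^{r-1}R^{\sigma(N-6)}\}\le\varphi t\le1$. Write $\mathbb P_{\mathsf Z}$ for the law of the combined system started at $X^{\mathsf Z}$. We show that
$$\mathbb P_{\mathsf A}\{T\le t\}\ge c\,\varphi t,\qquad \mathbb P_{\mathsf B}\{T\le t\}=o(\varphi t). \tag{9}$$

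*The first bound.* Call $X\in\mathcal W$ *safe* if every state reached from it within two time units, by at most two failures and no other jumps, is assigned to $\mathsf A$.

On a trajectory of $\mathsf A$ satisfying (G1)–(G5), every state in $\mathcal W$ is safe. Indeed, the elements used later by test 2 already have age above $L/2$, so they are fit. A later vote in test 3 involves at least $N-3$ elements whose present ages are at most $L$, with the same gaps. Lemma 5 with $d=0$ and (G5) exclude a wrong vote.

From a safe state, consider the following consecutive jumps, where $\{m_1,\dots,m_r\}$ is a cut.

- Element $m_1$ fails during $[0,1]$, at a moment after which the gate of $\mathsf A$ stays closed for time $Lp/2$. Such moments have measure at least $1/3$, so this has probability at least $c$.
- Element $m_2$ fails within that time. This has probability at least $cLp$.
- The remaining $r-2$ elements fail in order, at times in $(D,q]$ after the second failure. Since $D\le q/2$, this has probability at least $cq^{r-2}$.

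Rule $\mathsf A$ is in force along this path, first by safety and then by test 1. All repair intensities along it therefore equal $\mu$, which justifies the three estimates. So from a safe state, the system fails within time $3$ with probability at least $c\varphi$.

Apply this at times $0,3,6,\dots$ and use (1):
$$\mathbb P_{\mathsf A}\{T\le t\}\ge c\varphi\lfloor t/3\rfloor\big(3^{-N}-o(1)-\mathbb P_{\mathsf A}\{T\le t\}\big).$$
Since $\varphi t\le1$, the first bound in (9) follows.

*The second bound.* A system failure requires a jump from one down element to two, followed by reaching $r$ before returning to one. The latter has conditional probability at most $(Nq)^{r-2}$. This is trivial if $Nq\ge1$. Otherwise, $(Nq)^{-d}$ is a supermartingale while the number $d$ of down elements is positive.

Hence $\mathbb P_{\mathsf B}\{T\le t\}$ is at most $Cq^{r-2}$ times the mean time in $[0,t]$ spent with exactly one element down.

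Under rule $\mathsf B$, each such sojourn has conditional mean at most $2p$. In the combined system, from any state, its mean is at most $CLp$. Indeed, there is no stall, and the assigned rule changes at most $N$ times during the sojourn. Either rule opens the gate for a total time of at least $h$ in every interval of length $Lp$.

With probability $1-o(1)$, no state is assigned to $\mathsf A$ before time $t$. Splitting at the first such assignment gives
$$\mathbb P_{\mathsf B}\{T\le t\}\le Cq^{r-2}\big(pt+o(1)Lpt\big)=o(\varphi t).$$

*The conclusion.* Suppose that $\Delta_N\le c_1\varphi t$ for a sufficiently small $c_1=c_1(N)$. Put $\theta_{\mathsf Z}=1/\mathbb E_{\mathsf Z}T$. By (9), $\theta_{\mathsf A}t\ge c\varphi t/2$ and $\theta_{\mathsf B}t\le4c_1\varphi t$. Thus $\theta_{\mathsf A}\ge2\theta_{\mathsf B}$.

Start from $X^{\mathsf A}$ or $X^{\mathsf B}$ with equal probabilities. The resulting survival function is within $\Delta_N$ of an exponential function. It is also within $\Delta_N$ of $S_0(s)=\frac12(e^{-\theta_{\mathsf A}s}+e^{-\theta_{\mathsf B}s})$. Therefore $|S_0(2s)-S_0(s)^2|\le6\Delta_N\le6c_1$.

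At $s=\theta_{\mathsf B}^{-1}\ln2$, however,
$$S_0(2s)-S_0(s)^2=\tfrac14\big(e^{-\theta_{\mathsf A}s}-e^{-\theta_{\mathsf B}s}\big)^2\ge\tfrac1{64}.$$
This is a contradiction for small $c_1$, and Theorem 2 is proved.

### Step 6. Arbitrary limit laws

We store a counter in the differences of the ages. Let $\xi$ have distribution $F$. Put
$$Z=2+\lceil(N-1)J\min\{\xi,J\}\rceil\le n:=NJ^2+3 .$$
Take disjoint arcs $I_1,\dots,I_n$ of $\mathbb R/\mathbb Z$, each of length $\eta$. Take scales $\delta_1,\dots,\delta_N$ with $\delta_{m+1}=\eta\delta_m/2$. A pair of working elements, with $m$ older than $m'$, *shows the number* $z$ if $(x_m-x_{m'})/\delta_m\in I_z$.

Suppose that exactly one element is down and the two youngest working elements show $z\ge2$. Then its repair intensity is $M$ at the moments when $x_m/\delta_m\in I_{z-1}$ for all working $m$. In all other cases the repair intensity is $\mu$. All failure intensities equal $1$.

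By nesting intervals, every time interval of length $2\delta_1$ contains an interval of such moments of length at least $\eta\delta_N$. The same nesting gives a state in $\mathcal W$ in which all pairs show $Z$. We take it as the initial state.

Given $J$, choose $\eta$ small, then $\delta_1\le q$ small, and then $M$ large. This can be done so that the following hold on $[0,J^3]$ with probability tending to $1$ as $J\to\infty$:

- Each repair governed by a number $z\ge2$ ends at one of the designated moments, before another failure. These repairs take total time $o(1)$.
- Every other repair produces an element that shows no number with any older working element. The probability of the contrary is at most $Cn\eta$ per repair.

On this event, each element shows the same number with all older working elements, or shows none.

After the first repair, the youngest element has some number $z$ and the second youngest has $z+1$. Since $N\ge3$, two elements still work after a failure. A failure of the youngest element therefore reproduces $z$. If $z\ge2$, a failure of any other element lowers the counter to $z-1$.

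So the counter decreases at rate $N-1$. It reaches $1$ at a time $T'$ with $T'/J\to\xi$ in probability. Until then, two elements are never down together.

Consider the next failure of an element other than the youngest. From then on, these two elements have number $1$ or no number whenever they work. They are younger than every element with a larger number, and one of them works whenever exactly one element is down. So intensity $M$ is never used again.

The elements now evolve as in Section 2. They reach a cut in a time whose mean is bounded independently of $J$. Hence $T/J\to\xi$ in probability. ■

## 5. Conclusion

Under (2), the quantity $Q=(\lambda^+/\lambda^-)(\mu^+/\mu^-)^{2-\sqrt2}$ determines the worst mixing time to leading order in the number of elements. For fixed $\lambda^+/\lambda^-$, it also determines, to the same order, when the exponential lifetime law survives arbitrary dependence. In particular, if both ratios stay bounded, that law holds with error $O(q^{r-1})$ without any regeneration.

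The term $O(\sqrt N)$ in the exponent is not determined here, and the case $\lambda^+>\mu^-$ is not treated. The lower bound in Theorem 1 concerns the full state, not the availability factor alone. The extremal intensities oscillate rapidly in the ages, so better bounds may hold for slowly varying intensities.
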